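# $k$ EDGE-DISJOINT HOP-CONSTRAINED PATHS AND POLYHEDRA FOR EVERY HOP LIMIT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a graph with terminals $s$ and $t$, and let $k,L\ge2$ be integers. We study the convex hull of the edge sets that contain $k$ edge-disjoint $st$-paths of length at most $L$. A linear description of this polytope in the design variables was known for $L=2,3$. We give one for every graph and all $k$ and $L$. It consists of the trivial inequalities and a parametric class of inequalities, built from integer node labels and a set of branching edges whose size is bounded in terms of $k$ and $L$ alone. For $k=2$ and $L=4$, three branching edges always suffice and are sometimes necessary. For $k=2$ and growing $L$, the number needed is $2^{\Theta(L)}$. When $L\ge4$, the labels cannot be bounded independently of the graph. We also show that the trivial, $st$-cut, and $L$-path-cut inequalities give a totally dual integral description when $L\le3$, and when $L=4$ and $s$ lies on no triangle of $G-t$. Finally, we describe the dominant of the polytope for all $k$ and $L$.

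**Key words.** survivable network, edge-disjoint paths, hop-constraints, polyhedron, facet, total dual integrality

**AMS subject classifications.** 90B10, 90C27, 90C57

## 1. Introduction.

Let $G=(N,E)$ be a graph with two terminals $s$ and $t$, and let $k,L\ge2$ be integers. An *$L$-$st$-path* is a path from $s$ to $t$ with at most $L$ edges. A set $F\subseteq E$ is a *solution* if it contains $k$ edge-disjoint $L$-$st$-paths. The *$k$ edge-disjoint hop-constrained paths problem* ($k$HPP) asks for a solution of minimum cost. It models a connection that must survive $k-1$ link failures without resorting to a long route.

Let $P_k(G,L)\subseteq\mathbb R^E$ be the convex hull of the incidence vectors of the solutions. Its points satisfy

$$x(\delta(W))\ge k\quad\text{for all $st$-cuts }\delta(W),\tag{1.1}$$

$$0\le x(e)\le1\quad\text{for all }e\in E,\tag{1.2}$$

$$x(T)\ge k\quad\text{for all $L$-path-cuts }T.\tag{1.3}$$

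An *$L$-path-cut* comes from a partition of $N$ into nonempty sets $V_0,\dots,V_{L+1}$ with $s\in V_0$ and $t\in V_{L+1}$. It consists of the *chords* of the partition, that is, the edges between sets $V_i$ and $V_j$ with $|i-j|>1$. Inequalities (1.2) are called *trivial*, and $Q_k(G,L)$ denotes the polytope given by (1.1)–(1.3).

Huygens, Mahjoub, and Pesneau [13] proved that $P_2(G,L)=Q_2(G,L)$ for $L=2,3$, and conjectured the same for every $k$. They observed that, for $L=4$, the system does not even give an integer programming formulation, and they asked for extensions to arbitrary $k$ and $L$. Their conjecture was proved by Dahl et al. [7] for $L=2$ and by Bendali et al. [2] for $L=3$. To our knowledge, no complete description in the design variables has been given for any $k\ge2$ and $L\ge4$.

In this paper, we give such a description for all $k$ and $L$. The difficulty when $L\ge4$ is that an edge can occupy several positions along a path. We show that, for each facet, it is enough to branch on the positions of a few edges. Their number does not depend on $G$, and for $k=2$ and $L=4$ the best possible bound is three. The resulting inequalities have integer node labels as parameters, and we prove that arbitrarily large labels are needed. We also strengthen the theorems of [2], [7], [13] to total dual integrality, and extend them to $L=4$ for a class of graphs that includes all triangle-free graphs.

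Earlier work for $L\ge4$ concerns mainly formulations or a single path. Huygens and Mahjoub [12] give an integer programming formulation in the design variables for $k=2$ and $L=4$. Botton et al. [4] formulate the problem for all $k$ and $L$ on the layered graphs of Gouveia [10] and study its Benders cuts. For one path, Dahl [5] introduces the path-cut inequalities and settles the case $L\le3$. Dahl, Foldnes, and Gouveia [6] treat walks with four hops, and Grötschel and Stephan [11] obtain facets by projecting the dynamic programming formulation. When $k$ is part of the input, even feasibility is NP-complete for $L=4$, by a result of Bley and Neto [3].

Several of our tools are borrowed. The layered digraph is that of [10], and the exchange of opposite arcs in it is from [13, Lemma 2.1]. Inequalities (2.1) below are projection inequalities of the kind found in [4], [11]. Taking coefficientwise maxima over a disjunction is the principle of Balas [1]. Lemma 4.1 uses representative families, due to Monien [14]; see [8] for the weighted version.

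Section 2 introduces the inequalities, and section 3 states the main results. Section 4 establishes the structural properties from which the descriptions are derived in section 5. Section 6 constructs the facets that give the lower bounds. Section 7 treats the dominant, and section 8 lists some remaining questions.

Graphs are finite, undirected, and loopless, and may have parallel edges. We write $[u,v]$ for the set of edges between $u$ and $v$, and $c(F)=\sum_{e\in F}c(e)$. The nodes other than $s$ and $t$ are *inner*, and so are the edges joining two such nodes. Paths and walks are traversed from $s$ to $t$. The weight of a walk counts its edges with multiplicity.

## 2. Formulation for arbitrary $k$ and $L$.

The *layered digraph* $D$ has the nodes $s$ and $t$, and copies $v_1,\dots,v_{L-1}$ of every inner node $v$. Each edge $e$ gives a set $A(e)$ of arcs, and each of these arcs has a *position*. For inner nodes $u$ and $v$:

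- an edge of $[s,t]$ gives an arc $(s,t)$ of position 1;
- an edge of $[s,v]$ gives an arc $(s,v_1)$ of position 1;
- an edge of $[u,v]$ gives arcs $(u_{i-1},v_i)$ and $(v_{i-1},u_i)$ of position $i$, for $2\le i\le L-1$;
- an edge of $[v,t]$ gives an arc $(v_{L-1},t)$ of position $L$.

Let $A=\bigcup_eA(e)$. Besides $A$, the digraph contains the arcs $(v_{i-1},v_i)$, $2\le i\le L-1$, which we call *pauses*.

A *route* is a directed $st$-path of $D$. It describes an $st$-walk of $G$ of length at most $L$. Conversely, every $L$-$st$-path is described by a route, which pauses, if necessary, at the last inner node.

A *routing* is a family of $k$ routes in which no edge of $G$ is used twice in the same position. It *repeats* an edge if it uses that edge more than once in total. Only inner edges can be repeated, and only when $L\ge4$. The $k$ paths of a solution give a routing that repeats no edge.

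A *labeling of height* $h\ge0$ is an integer function $\pi$ on the nodes of $D$ such that

$$\pi(s)=0,\qquad\pi(t)=h,\qquad h\ge\pi(v_1)\ge\dots\ge\pi(v_{L-1})\ge0\quad\text{for all inner }v.$$

For an arc $\xi=(y,z)$, put $\partial\pi(\xi)=\max\{0,\pi(z)-\pi(y)\}$. This is zero on pauses, and its sum along any route is at least $h$. Let $a_\pi(e)$ be the maximum of $\partial\pi$ on $A(e)$, or $0$ if $A(e)=\emptyset$. We call

$$a_\pi x\ge kh\tag{2.1}$$

a *layered inequality*. If $h=1$, let $V_j$ consist of the inner nodes with exactly $j-1$ copies labeled 1. Then $a_\pi$ is the incidence vector of the chords of $\{s\},V_1,\dots,V_L,\{t\}$. Thus (2.1) is a version of (1.3) with several levels.

Now let $K$ be a set of inner edges, with $K=\emptyset$ if $L=2$. A *schedule* is a map $\sigma:K\to\{2,\dots,L-1\}$. The digraph $D^\sigma$ is obtained from $D$ by deleting, for each $e\in K$, the arcs of $A(e)$ whose position is not $\sigma(e)$. For every schedule $\sigma$, choose any labeling $\pi^\sigma$, of height $h^\sigma$, and any vector $\mu^\sigma\in\mathbb Z_+^A$ with at most $kL$ nonzero entries. Set

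$$a(e)=\max\Big(\{0\}\cup\{\partial\pi^\sigma(\xi)-\mu^\sigma(\xi):\ \sigma\text{ a schedule},\ \xi\in A(e)\text{ an arc of }D^\sigma\}\Big),$$

$$\alpha=\min_\sigma\big(kh^\sigma-\mu^\sigma(A)\big).$$

We call

$$ax\ge\alpha\tag{2.2}$$

a *branching inequality on $K$*, and $|K|$ is its *order*. Layered inequalities have order 0. For fixed $k$, $L$, and order, (2.2) is specified by $O(|N|)$ integers. Apart from boundedly many edges, the coefficient of an edge depends only on the labels of its ends.

LEMMA 2.1. *Let $ax\ge\alpha$ be a branching inequality on $K$. Every routing that repeats no edge of $K$ has $a$-weight at least $\alpha$. In particular, the inequality is valid for $P_k(G,L)$.*

*Proof.* Such a routing lies in $D^\sigma$ for some $\sigma$, and it uses each arc of $A$ at most once. Summing $a(e)\ge\partial\pi^\sigma(\xi)-\mu^\sigma(\xi)$ over its arcs $\xi\in A(e)$, $e\in E$, shows that its weight is at least $kh^\sigma-\mu^\sigma(A)\ge\alpha$. Validity follows because $a\ge0$. □

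## 3. The $k$HPP polytope.

Our main result is the following.

THEOREM 3.1. *Let $k,L\ge2$. For every graph $G$, the polytope $P_k(G,L)$ is described by the trivial inequalities and finitely many branching inequalities of order at most*

$$\bar\rho(k,L)=\begin{cases}0&\text{if }L\le3,\\ 3&\text{if }k=2\text{ and }L=4,\\ (L-2)\binom{kL}{L}&\text{otherwise.}\end{cases}$$

In particular, every nontrivial inequality needed for $P_2(G,4)$ comes from at most eight labelings. In the following cases, (1.1)–(1.3) already suffice.

THEOREM 3.2. *Let $k\ge2$. Suppose that $L\in\{2,3\}$, or that $L=4$ and $s$ lies on no triangle of $G-t$. Then $P_k(G,L)=Q_k(G,L)$, and the system* (1.1)–(1.3) *is totally dual integral.*

Let $\rho(k,L)$ be the least integer such that, for every graph $G$, the trivial inequalities and the branching inequalities of at most that order describe $P_k(G,L)$.

THEOREM 3.3. (i) $\rho(2,4)=3$.

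(ii) *For $k\ge2$ and $L\ge4$, we have $\rho(k,L)\ge(k-1)\max\{1,2^{\lfloor L/4\rfloor-2}\}$.*

Hence $\rho(k,L)=0$ exactly when $L\le3$, and $\rho(2,L)=2^{\Theta(L)}$. Theorems 3.1 and 3.2 are proved in section 5, and Theorem 3.3 in section 6.

## 4. Structural properties.

Throughout this section, $c\in\mathbb Z_+^E$ and $\beta\in\mathbb Z$ are such that $c(F)\ge\beta$ for every solution $F$. Weights refer to $c$. A routing is *cheap* if its weight is less than $\beta$. A set $K$ of inner edges is a *guard* if every cheap routing repeats an edge of $K$. When $L\le3$, the edges of any routing form a solution, so the empty set is a guard.

We use the following theorem of Frankl [9]. Let $R_1,\dots,R_m$ be sets of size at most $p$, and let $X_1,\dots,X_m$ be sets of size at most $q$. If $R_j\cap X_j=\emptyset$ for all $j$, and $R_i\cap X_j\ne\emptyset$ for all $i<j$, then $m\le\binom{p+q}{p}$.

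LEMMA 4.1. *There is a guard with at most $(L-2)\binom{kL}{L}$ edges.*

*Proof.* Scan the $L$-$st$-paths in order of nondecreasing weight. Keep a path if some set of at most $(k-1)L$ edges misses it and meets every path kept earlier. By Frankl's theorem, at most $\binom{kL}{L}$ paths are kept. The rule also ensures the following.

(∗) If an $L$-$st$-path $P$ misses a set $X$ of at most $(k-1)L$ edges, then some kept path of weight at most $c(P)$ misses $X$.

Let $M$ be the set of all edges of the kept paths, and let $K$ be the set of inner edges in $M$. Then $K$ has the required size.

Consider a routing that repeats no edge of $K$, and hence no edge of $M$. Shorten its walks to paths $P_1,\dots,P_k$. No edge of $M$ lies on two of them. For $j=1,\dots,k$ in turn, let $X$ be the set of edges of $M$ on the current paths other than $P_j$. By (∗), we can replace $P_j$ by a kept path that misses $X$ and is no heavier. After the replacement, it is still true that no edge of $M$ lies on two paths.

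At the end, all $k$ paths are contained in $M$, so they are edge-disjoint. Their total weight is at least $\beta$. Thus the routing was not cheap. □

For two paths and four hops, exchange arguments give the exact bound.

LEMMA 4.2. *If $k=2$ and $L=4$, there is a guard with at most three edges.*

*Proof.* In this proof, a path means a 4-$st$-path. A pair of paths is *cheap* if the sum of their weights is less than $\beta$. The paths of a cheap pair have a common edge.

*Claim* 1. The paths of a cheap pair traverse some edge in the same direction.

*Proof.* Take a counterexample of minimum total length. A common edge $e$ is traversed in opposite directions, so it is inner. Write the paths as $XeY$ and $X'eY'$. Each of $X,Y,X',Y'$ has one or two edges. Hence $XY'$ and $X'Y$ are $st$-walks of length at most 4, and they traverse no edge in the same direction. Shortening them to paths gives a smaller counterexample. □

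A *clash on* an inner edge $e\in[u,v]$ is a cheap pair

$$R=(s,u,v,w,t),\qquad R'=(s,z,u,v,t),\tag{4.1}$$

where both paths use $e$, their first edges differ, their last edges differ, and $\{z,u\}\cap\{v,w\}=\emptyset$. We allow $z=u$ and $w=v$, meaning that the corresponding step is omitted. Note that $e$ is the only common edge of $R$ and $R'$.

*Claim* 2. Every cheap routing repeats an edge on which there is a clash.

*Proof.* Shorten the two walks to paths and apply Claim 1. It follows that both routes traverse some edge $e$ in the same direction, say from $u$ to $v$. This edge is repeated, so it is inner and its positions are 2 and 3. The walks therefore have the form (4.1), with different first edges and different last edges.

If $w=u$, the first and last edges of $R$ form a path edge-disjoint from $R'$. If $z=v$, those of $R'$ form a path edge-disjoint from $R$. If $z=w$, the routing contains the edge-disjoint paths $(sz,wt)$ and $(su,e,vt)$. Each case gives a solution of weight less than $\beta$. Hence $\{z,u\}\cap\{v,w\}=\emptyset$, and the walks form a clash. □

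If there is no clash, the empty set is a guard. Otherwise, let $P_0$ be a path of minimum weight. It forms a cheap pair with either member of any cheap pair. In particular, it meets both paths of a clash, so it is not an edge of $[s,t]$. Let $g\in[s,p]$ be its first edge and $g'\in[r,t]$ its last edge.

*Claim* 3. If there is a clash on an edge $e\notin P_0$, then there is a clash $\{X,Y\}$ on $e$ with $g\in X$ and $g'\in Y$.

*Proof.* Take a clash (4.1). By Claim 1, each of $R,R'$ has an edge, other than $e$, that $P_0$ traverses in the same direction. If both these edges belong to $\{g,g'\}$, they are different and we are done.

Otherwise, by the symmetry between $s$ and $t$, we may assume that $z\ne u$ and that $P_0$ traverses the edge $zu$ of $R'$ from $z$ to $u$. Then $P_0$ does not contain the first edge of $R$. Nor does it contain an edge $vw$ of $R$, since it has at most three inner nodes. So the last edge of $R$ is $g'$, and $P_0=(s,z,u,w,t)$.

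Replace the first edge of $R'$ by $g$. By the minimality of $P_0$, the weight does not increase. Since $z\ne u$, we have $g\notin R$, and the result is the required clash. □

*Claim* 4. In a clash as in Claim 3, the nodes $z,u,v,w$ are distinct.

*Proof.* By symmetry, it suffices to exclude $z=u$. In that case we may exchange the first edges of $X$ and $Y$ and obtain another cheap pair. The path obtained from $X$ contains neither $g$ nor $g'$. By Claim 1, it has an inner edge, other than $e$, that $P_0$ traverses in the same direction. As $e$ is the only inner edge of $R'$, we must have $X=R$ and $w\ne v$, and $P_0$ goes from $v$ to $w$. But $g'\in Y=R'$ means that $P_0$ goes from $v$ to $t$, a contradiction. □

Consequently, such a clash has one of two forms, in each of which the displayed inner nodes are distinct:

(a) $X=(s,p,r,w,t)$ and $Y=(s,z,p,r,t)$, with $e\in[p,r]$;

(b) $X=(s,p,u,v,t)$ and $Y=(s,u,v,r,t)$, with $e\in[u,v]$.

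Let $e,e^*\notin P_0$ have clashes $\{X,Y\}$ and $\{X^*,Y^*\}$ of these forms. We show that $e=e^*$. The four paths have total weight less than $2\beta$. So one of the pairs $\{X,Y^*\}$ and $\{X^*,Y\}$ is cheap, say the first. By Claim 1, $X$ and $Y^*$ traverse some edge $f$ in the same direction. Since $g\in X\setminus Y^*$ and $g'\in Y^*\setminus X$, the edge $f$ is inner.

The inner edge of $X$ other than $e$ either leaves $r$, or goes from $p$ to a node other than $r$. In neither form does $Y^*$ have such an inner edge. Hence $f=e$. Likewise, the inner edge of $Y^*$ other than $e^*$ either enters $p$, or enters $r$ from a node other than $p$. In neither form does $X$ have such an inner edge. Hence $f=e^*$.

Thus at most one edge outside $P_0$ has a clash. The path $P_0$ has at most two inner edges, so at most three edges have a clash. By Claim 2, they form a guard. □

The last lemma is flow duality in the form we need. Give each arc $\xi\in A(e)$ capacity 1 and cost $c(\xi)=c(e)$. Give the pauses infinite capacity and cost 0.

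LEMMA 4.3. *Let $D'$ be the spanning subdigraph of $D$ formed by all pauses and a set $A'\subseteq A$. Suppose that every integer $st$-flow of value $k$ in $D'$ costs at least $\beta$. Then there is a labeling $\pi$, of some height $h$, such that the vector*

$$\mu(\xi)=\max\{0,\partial\pi(\xi)-c(\xi)\},\qquad\xi\in A',$$

*has at most $kL$ nonzero entries and satisfies $kh-\mu(A')\ge\beta$.*

*Proof.* If $\beta\le0$, take $\pi=0$. So assume that $\beta>0$.

Suppose first that there is no flow of value $k$. Then some node set $Z$, containing $t$ but not $s$, is entered by at most $k-1$ arcs, none of them a pause. Put $\pi=\beta$ on $Z$ and $\pi=0$ elsewhere. This is a labeling of height $\beta$. The vector $\mu$ vanishes outside those arcs, and $\mu(A')\le(k-1)\beta$.

Otherwise, let $\phi$ be an integer flow of value $k$ and minimum cost. As $D$ is acyclic, $\phi$ decomposes into $k$ routes, so it uses at most $kL$ arcs. By linear programming duality and total unimodularity, there is an optimal integer potential $\pi$ with $\pi(s)=0$. It does not increase along pauses, and $k\pi(t)-\mu(A')$ equals the cost of $\phi$. By complementary slackness, $\mu(\xi)>0$ only if $\phi(\xi)=1$. Put $h=\pi(t)$, which is positive. Truncating $\pi$ to the interval $[0,h]$ increases no value $\partial\pi(\xi)$, and gives the required labeling. □

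## 5. Proofs of Theorems 3.1 and 3.2.

LEMMA 5.1. *Let $cx\ge\beta$ be valid for $P_k(G,L)$, with $c\in\mathbb Z_+^E$ and $\beta\in\mathbb Z$. Then there is a branching inequality $ax\ge\alpha$ of order at most $\bar\rho(k,L)$ with $a\le c$ and $\alpha\ge\beta$.*

*Proof.* By section 4, there is a guard $K$ with $|K|\le\bar\rho(k,L)$. Fix a schedule $\sigma$ of $K$, and consider an integer flow of value $k$ in $D^\sigma$. Whenever it uses both arcs $(u_{i-1},v_i)$ and $(v_{i-1},u_i)$ of one edge, move these two units to the pauses $(u_{i-1},u_i)$ and $(v_{i-1},v_i)$. This does not increase the cost. The resulting flow decomposes into a routing that repeats no edge of $K$. Since $K$ is a guard, its cost is at least $\beta$.

Lemma 4.3 therefore applies to $D^\sigma$. It gives $\pi^\sigma$ and $\mu^\sigma$, which we extend by zero to $A$. We have $kh^\sigma-\mu^\sigma(A)\ge\beta$, and $\partial\pi^\sigma(\xi)-\mu^\sigma(\xi)\le c(e)$ for every arc $\xi\in A(e)$ of $D^\sigma$. These data, taken over all $\sigma$, define the required inequality. □

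Now let $bx\ge\gamma$ be any integer inequality valid for $P_k(G,L)$. Write $b=c-d$, where $c$ and $d$ are the positive and negative parts of $b$, and put

$$\beta=\gamma+d(E).\tag{5.1}$$

Adding the edges with $d(e)>0$ to a solution $F$ gives another solution, of $b$-weight $c(F)-d(E)$. Hence $cx\ge\beta$ is valid.

*Proof of Theorem* 3.1. Take a finite integer system describing $P_k(G,L)$; if the polytope is empty, take $0x\ge1$. For each inequality $bx\ge\gamma$ of the system, apply Lemma 5.1 to $cx\ge\beta$. Every point that satisfies (1.2) and the resulting inequality $ax\ge\alpha$ also satisfies

$$bx=cx-dx\ge ax-d(E)\ge\beta-d(E)=\gamma.$$

So these branching inequalities, together with (1.2), imply the system. They are valid by Lemma 2.1. □

*Proof of Theorem* 3.2. We first define a subdigraph $D'$ of $D$. If $L\le3$, let $D'=D$. If $L=4$, let $U$ be the set of inner neighbors of $s$; by hypothesis, no edge joins two nodes of $U$. Delete from $A$ the arcs $(u_1,v_2)$ with $u\notin U$ and the arcs $(u_2,v_3)$ with $u\in U$. The first inner node of a path is in $U$, and the second, if any, is not. So, in all cases, every $L$-$st$-path is described by a route of $D'$.

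Each edge has at most two arcs in $D'$. If it has two, they are of one of the forms

$$(u_{i-1},v_i),\ (v_{i-1},u_i)\qquad\text{or}\qquad(u_1,v_2),\ (v_2,u_3).$$

In both cases, one unit of flow on each of the two arcs has the same balance at every node as one unit on each of two pauses. This has two consequences. First, an integer flow in $D'$ can be changed, at no extra cost, so that it uses each edge of $G$ at most once. Second, for any labeling, the potential differences along the two arcs have a nonpositive sum, so at most one of them is positive.

Let $bx\ge\gamma$ be a valid integer inequality, with $c,d,\beta$ as in (5.1). By the first consequence, every integer flow of value $k$ in $D'$ costs at least $\beta$. Take $\pi,h,\mu$ from Lemma 4.3, and let $y(e)$ be the sum of $\mu$ over the arcs of $e$ in $D'$. For $\theta=1,\dots,h$, let $T_\theta$ be the set of edges having an arc of $D'$ whose tail has label less than $\theta$ and whose head has label at least $\theta$. Each $T_\theta$ meets every $L$-$st$-path. By the second consequence, an edge $e$ belongs to at most $c(e)+y(e)$ of these sets.

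Each $T_\theta$ contains an $st$-cut or an $L$-path-cut $C_\theta$. Indeed, let $V_i$ be the set of nodes at distance $i$ from $s$ in $G-T_\theta$, for $0\le i\le L$, and let $V_{L+1}$ consist of the remaining nodes. Then $t\in V_{L+1}$, and all chords lie in $T_\theta$. If no $V_i$ is empty, the chords form an $L$-path-cut. If $V_i$ is empty, they contain the $st$-cut $\delta(V_0\cup\dots\cup V_{i-1})$.

Add up the $h$ inequalities $x(C_\theta)\ge k$, the inequalities $-x(e)\ge-1$ with multipliers $y(e)+d(e)$, and suitable nonnegative integer multiples of $x(e)\ge0$. This yields

$$bx\ge kh-y(E)-d(E),$$

whose right-hand side is at least $\gamma$. Hence every integer inequality valid for $P_k(G,L)$ is valid for $Q_k(G,L)$, and the two polytopes coincide. When they are nonempty, take for $\gamma$ the minimum of $bx$. The multipliers above then form an integer optimal dual solution. □

## 6. Facets of $P_k(G,L)$.

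We now construct facets that require a large order or large labels.

LEMMA 6.1. *Suppose that $P_k(G,L)$ is full dimensional and that $ax\ge\alpha$ defines a nontrivial facet. Then there is a set $K$ of at most $\rho(k,L)$ edges such that every routing of $a$-weight less than $\alpha$ repeats an edge of $K$.*

*Proof.* For a set $K$ of inner edges, take the convex hull of the edge multiplicity vectors of the routings that repeat no edge of $K$. Let $\Pi_K$ be its sum with $\mathbb R_+^E$. This polyhedron contains $P_k(G,L)$. By Lemma 2.1, it satisfies all branching inequalities on $K$.

Hence $P_k(G,L)$ is the intersection of the unit cube with the finitely many polyhedra $\Pi_K$ with $|K|\le\rho(k,L)$. A facet defining inequality of a full dimensional polytope occurs, up to a positive factor, in every finite description. So $ax\ge\alpha$ is valid for one of these polyhedra. □

*Proof of Theorem* 3.3(i). By Theorem 3.1, $\rho(2,4)\le3$. For the converse, let $G$ have the nodes $s,t,p,q,r,u,v,w,y,z$ and the following edges.

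| $a(e)$ | Edges |
|---|---|
| 0 | $sp,\ pq,\ qr,\ rt,\ sz,\ zp,\ rw,\ wt,\ su,\ vr,\ yt$ |
| 1 | $pr,\ pv,\ vy$ |
| 2 | $sq,\ qt,\ uv$ |

Its 4-$st$-paths, written as node sequences, are as follows.

| Weight | Paths |
|---|---|
| 0 | $spqrt$ |
| 1 | $sprt,\ sprwt,\ spvrt,\ szprt$ |
| 2 | $spqt,\ spvyt,\ szpqt,\ sqrt,\ sqrwt,\ suvrt$ |
| at least 3 | $sprqt,\ sqprt,\ suvyt,\ sqt$ |

Every path of weight at most 2 shares an edge with $spqrt$. Every path of weight 1 contains at least two of the edges $sp,pr,rt$, so any two of these paths share an edge. Thus $ax\ge3$ is valid for $P_2(G,4)$. It is tight for the six solutions

$$spqrt\cup suvyt,\qquad sprwt\cup suvrt,\qquad szprt\cup spvyt,$$

$$sprwt\cup szpqt,\qquad spvrt\cup szpqt,\qquad szprt\cup sqrwt.$$

No edge lies in all six. Hence $E\setminus\{e\}$ is a solution for every $e$, and the polytope is full dimensional.

Let $bx=\beta$ hold on the face $ax=3$. An edge $e$ with $a(e)=0$ can be added to a tight solution that misses it, so $b(e)=0$. The six solutions then give

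$$b(uv)+b(vy)=b(pr)+b(uv)=b(pr)+b(pv)+b(vy)=\beta,$$

$$b(pr)+b(qt)=b(pv)+b(qt)=b(pr)+b(sq)=\beta.$$

It follows that $b(vy)=b(pv)=b(pr)=\beta/3$, and then that $b=(\beta/3)a$. So the face is a nontrivial facet.

The pairs $\{spqrt,szpqt\}$, $\{spqrt,sqrwt\}$, and $\{sprwt,szprt\}$ are routings of weight 2. Their only repeated edges are $pq$, $qr$, and $pr$, respectively. By Lemma 6.1, $\rho(2,4)\ge3$. □

*Proof of Theorem* 3.3(ii). Suppose that $H$ is a graph with terminals $s,t$ and the following properties.

1. $H$ has no two edge-disjoint $L$-$st$-paths.
2. $H-e$ has an $L$-$st$-path for every edge $e$.
3. $H$ has $m$ marked inner edges, each of which is the only common edge of two $L$-$st$-paths and has different positions in them.

Form $G$ from $k-1$ copies of $H$, sharing only $s$ and $t$, and two new edges $e_1,e_2\in[s,t]$. By property 1, $x(e_1)+x(e_2)\ge1$ is valid. By property 2, the sets $E\setminus\{e_1\}$, $E\setminus\{e_2\}$, and $E\setminus\{e_1,e\}$ for $e\ne e_1,e_2$ are tight solutions. Their $|E|$ incidence vectors are affinely independent, and the solution $E$ is not tight. So the polytope is full dimensional, and the inequality defines a nontrivial facet.

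For a marked edge, take its two paths and one $L$-$st$-path in every other copy. This gives a routing that avoids $e_1$ and $e_2$ and repeats only that edge. By Lemma 6.1, $\rho(k,L)\ge(k-1)m$. It remains to construct $H$.

*Case* 1. $L\ge4$ and $m=1$. We use a familiar example in which Menger's theorem fails for short paths. Take a path $(s,u,v,t)$, and join the ends of each of its three edges by a new path of length $L-2$. Since $2(L-2)+1>L$, the $L$-$st$-paths are those that use at least two of the three original edges. Properties 1–3 follow, with $uv$ marked.

*Case* 2. $L\ge8$ and $m=2^{d-1}$, where $d=\lfloor L/4\rfloor-1$. For $0\le j\le2d$ and $0\le i\le2^{\min\{j,2d-j\}}$, create an edge with an entry node and an exit node. Call it *gate* $(j,i)$, of *layer* $j$. For $0\le j<d$ and all gates $(j,i)$ and $(j+1,i')$ with $|i'-2i|\le1$, add two edges:

- one from the exit of $(j,i)$ to the entry of $(j+1,i')$;
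- one from the exit of $(2d-j-1,i')$ to the entry of $(2d-j,i)$.

For $i=0,1$, join $s$ to the entry of $(0,i)$ by a path of length $L-4d-3+i$, and join the exit of $(2d,i)$ to $t$ by a path of length $1+i$.

An $st$-path with first gate $(0,i)$ and last gate $(2d,i')$ has length at least $L-1+i+i'$. Equality holds exactly when it passes through one gate of each layer, in order and with no backward step. Two edge-disjoint $L$-$st$-paths would therefore have $(i,i')=(0,1)$ and $(1,0)$, and both would attain equality.

If $i_1<i_2$, then $2i_1+1\le2i_2-1$. As the two paths use different gates, their order is preserved from layer 0 to layer $d$. In the same way, it is preserved from layer $2d$ back to layer $d$. But their orders in layers 0 and $2d$ are opposite. This proves property 1.

Mark the gates $(d,n)$ with $n$ odd. For such an $n$ and $0\le j\le d$, put $l_j=\lfloor n/2^{d-j}\rfloor$ and $l'_j=\lceil n/2^{d-j}\rceil$. These numbers differ when $j<d$. One path uses the gates $(j,l_j)$ and $(2d-j,l'_j)$, and another uses the gates $(j,l'_j)$ and $(2d-j,l_j)$. Both have length $L$. Their only common edge is $(d,n)$, and its positions in them differ by one. This proves property 3. Finally, the path through the gates $(j,0)$ has length $L-1$ and avoids all marked edges, so property 2 holds as well. □

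We turn to the labels. The *label vector* of an inner node $v$ is $(\pi(v_1),\dots,\pi(v_{L-1}))$.

THEOREM 6.2. *Let $L\ge4$, and let $G$ be complete with $|[s,t]|\ge k+1$. Let $\pi$ be a labeling of height $h\ge1$ in which every nonincreasing vector of $\{0,\dots,h\}^{L-1}$ occurs as a label vector. Then* (2.1) *defines a facet of $P_k(G,L)$.*

*Proof.* Every set $E\setminus\{e\}$ is a solution, so the polytope is full dimensional. Write $a=a_\pi$, and let $bx=k\gamma$ hold on the face. Any $k$ edges of $[s,t]$ form a tight solution, to which any edge with $a(e)=0$ can be added. Hence $b=\gamma$ on $[s,t]$, and $b(e)=0$ whenever $a(e)=0$.

Call an $st$-walk *tight* if it has length at most $L$ and $a$-weight $h$. It contains a path, whose $a$-weight is at least $h$, so the discarded edges have $a=b=0$. This path and $k-1$ further edges of $[s,t]$ form a tight solution. Thus every tight walk has $b$-weight $\gamma$.

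Fix one node for each label vector and one edge between any two nodes. If $v$ has label vector $(\lambda_1,\dots,\lambda_{L-1})$, let $v^-$ and $v^+$ be the fixed nodes with vectors

$$(\lambda_2,\dots,\lambda_{L-1},0)\qquad\text{and}\qquad(h,\lambda_1,\dots,\lambda_{L-2}).$$

By the definition of $a$, each of $v^-,v^+$ either equals $v$ or is joined to $v$ by edges with $a=0$.

For $1\le i\le L-1$, define two walks along the fixed edges, omitting steps that stay at a node. The walk $X_i(v)$ goes from $s$ to the $(i-1)$st iterate of $v\mapsto v^-$, and then back through the iterates to $v$. The walk $Y_i(v)$ starts at $v$, applies $v\mapsto v^+$ exactly $L-1-i$ times, and then goes to $t$. Their lengths are at most $i$ and $L-i$, and their $a$-weights are $\lambda_i$ and $h-\lambda_i$.

The last inner node of $Y_1(v)$ has vector $(h,\dots,h,\lambda_1)$. So the $b$-weight of $Y_1(v)$ depends only on $\lambda_1$. For $e\in[s,v]$, the walk $eY_1(v)$ is tight. Hence there is a function $\varphi$ with $b(e)=\varphi(\pi(v_1))$ for all inner $v$ and all $e\in[s,v]$.

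It follows that $X_i(v)$ has $b$-weight $\varphi(\pi(v_i))$. Since $X_i(v)Y_i(v)$ is tight, $Y_i(v)$ has $b$-weight $\gamma-\varphi(\pi(v_i))$. The tight walks $X_{L-1}(v)e$ and $X_{i-1}(u)eY_i(v)$ now give

$$b(e)=\gamma-\varphi(\pi(v_{L-1}))\quad\text{for }e\in[v,t],\tag{6.1}$$

$$b(e)=\varphi(\pi(v_i))-\varphi(\pi(u_{i-1}))\quad\text{for }e\in[u,v]\text{ with }a(e)=\pi(v_i)-\pi(u_{i-1}).\tag{6.2}$$

The edges at $s$ and at $t$ with $a=0$ show that $\varphi(0)=0$ and $\varphi(h)=\gamma$. For $0<j<h$, take nodes $u$ and $v$ with vectors $(j,j-1,0)$ and $(j+1,j+1,j)$, padded with zeros. Then $a(uv)=1$, and (6.2) applies with both $i=2$ and $i=3$. Therefore

$$\varphi(j+1)-\varphi(j)=\varphi(j)-\varphi(j-1).$$

So $\varphi(j)=j\gamma/h$ for all $j$. With (6.1) and (6.2), this gives $b=(\gamma/h)a$. □

Any labeled graph can be enlarged to satisfy the hypotheses of Theorem 6.2. Thus, for $L\ge4$, every layered inequality of positive height is the restriction of a facet defining inequality of a larger graph. The latter has all of $0,1,\dots,h$ among its coefficients. Consequently, for fixed $k\ge2$ and $L\ge4$, no class of inequalities with bounded integer coefficients describes $P_k(G,L)$ for all graphs.

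## 7. Dominant of $P_k(G,L)$.

The *dominant* of $P_k(G,L)$ is $P_k(G,L)+\mathbb R_+^E$. For $k=2$, it is described in [13] under the assumption $P_2(G,L)=Q_2(G,L)$, and the remaining case is raised there as a question.

THEOREM 7.1. *For every graph $G$ and all $k,L\ge2$, the dominant of $P_k(G,L)$ is described by $x\ge0$ and finitely many branching inequalities of order at most $\bar\rho(k,L)$.*

*Proof.* Branching inequalities have nonnegative coefficients, so they are valid for the dominant. The dominant has a finite description by integer inequalities $cx\ge\beta$ with $c\ge0$. By Lemma 5.1, each of them follows from $x\ge0$ and one branching inequality of order at most $\bar\rho(k,L)$. □

## 8. Concluding remarks.

We have described $P_k(G,L)$ and its dominant for all graphs and all $k,L\ge2$. The order required is zero up to three hops, exactly three for two paths with four hops, and exponential in $L$ for two paths in general.

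The description is parametric, and it is not minimal. Theorem 6.2 shows that unbounded parameters cannot be avoided, but we have not characterized the choices that give facets. Such a characterization would be of interest already for $k=2$ and $L=4$. The dependence of $\rho(k,L)$ on $k$ also remains open: for fixed $L\ge4$, our bounds are $\Omega(k)$ and $O(k^L)$.
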